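\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,theorem}
\theoremstyle{change}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\begin{document}
\title{Undecidability of contraction and non-computable stability thresholds\\ for forced quadratic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dissipative system has a globally attracting, exponentially stable equilibrium exactly when it has a contraction metric on an absorbing ball. If such a metric exists, it can be found and verified in finitely many steps. We show that there is no corresponding procedure for non-existence, even for systems $\dot x=-Dx+Q(x)+aF$ with rational coefficients, positive diagonal damping $D$ and a quadratic, energy-conserving nonlinearity $Q$.

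We prove that the sets of amplitudes $a\in[0,1]$ at which such a system is globally stable are exactly the effectively open sets containing $0$. The dimension is large and may depend on the set. Consequently, global stability and the existence of a contraction metric are undecidable in degree two, for one fixed system with $a$ as the only input. The finite critical amplitudes of these systems are exactly the positive lower semicomputable numbers. We also construct such a system with an exponentially stable equilibrium that attracts every computable initial point, but not every initial point.
\end{abstract}

\section{Introduction}

We study ordinary differential equations of the form
\begin{equation}\label{sys}
\dot x=f_a(x):=-Dx+Q(x)+aF,\qquad x\in\R^n .
\end{equation}
Here $D$ is a diagonal matrix with positive diagonal entries, $Q$ is a homogeneous quadratic map with $\langle Q(x),x\rangle=0$ for all $x$, $F\in\R^n$, and $a\ge0$ is the amplitude of the forcing. We call \eqref{sys} a \emph{forced quadratic system}, and we call it \emph{rational} if $D,Q,F$ have rational coefficients. These equations belong to the class of forced dissipative systems considered by Lorenz \cite{Lor}. Galerkin truncations of the Navier--Stokes equations have this form, with $a$ in the role of the Grashof number. We say that \eqref{sys} is \emph{globally stable} at $a$ if it has an exponentially stable equilibrium whose basin of attraction is $\R^n$. This is true for small $a$. The first amplitude at which it fails is the \emph{critical amplitude}.

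Global stability can be certified by a Lyapunov function, see \cite{GC} for fluid models, or by a contraction metric \cite{G,LS}. The latter does not require the position of the equilibrium and remains valid under small perturbations. It can be computed using sums of squares \cite{APS} or collocation with radial basis functions (RBF) \cite{GW}. Giesl, Hafstein and Mehrabinezhad \cite{GHM} combined collocation with a rigorous verification by continuous piecewise affine (CPA) functions. They proved that this succeeds on all sufficiently fine grids, and observed that the problem is therefore semi-decidable. Three questions remain. Can one tell when further refinement is pointless? Can one compute how far a parameter may be moved before no contraction metric exists? And can the basin of attraction, which the method approximates from inside, be computed?

We answer all three negatively in the lowest nonlinear degree. Theorem \ref{main} shows that the sets of amplitudes in $[0,1]$ at which a rational forced quadratic system is globally stable are exactly the effectively open sets containing $0$. So semi-decidability is the only restriction on them. This remains true if an equilibrium is required to be exponentially stable for every $a\in[0,1]$. Theorem \ref{basin} gives a rational forced quadratic system whose basin of attraction contains every computable point, but is not the whole space. The dimensions of our systems are large, and we do not estimate them.

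The closest earlier work concerns Arnold's conjecture that stability is undecidable for polynomial vector fields; he suggested that this might happen even in degree two, see the quotation in \cite{Kor}. Korda \cite{Kor} proved undecidability of Lyapunov stability, and reported the same for global exponential stability of fields of large degree. Shevchenko, Liu and Liu \cite{SLL} proved undecidability of global asymptotic stability in every degree at least three, starting from homogeneous fields. For quadratic fields, hardness for the universal theory of the reals is shown in \cite{Bha}. To our knowledge, undecidability of global stability in degree two, and the description of the stable set of a real parameter for \eqref{sys}, are new. Gra\c ca and Zhong constructed non-computable basins for analytic maps \cite{GZ1} and for $C^\infty$ flows \cite{GZ2}. Those systems are not polynomial.

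The proof has three steps. The first is a variant of Hooper's recursive machine \cite{Hoo,KO}. That machine was applied to the stability of piecewise affine maps in \cite{BBKT} and combined with effective symbolic dynamics in \cite{Jea}. We let it read a real number from a balanced sequence, as in Kari's tilings \cite{Kar}. The second step encodes the tape in a Cantor set, following Moore \cite{Moo}, and executes each instruction exactly as the monodromy of a Fuchsian equation. The third step produces \eqref{sys}. It starts from a tensor lift, as used for conservative quadratic equations by Torres de Lizaur \cite{TdL} and, with a cubic penalty term, in \cite{SLL}. It also uses interactions similar to Tao's quadratic gates \cite{Tao}. The difficulty here is to control \emph{all} solutions with energy-conserving quadratic terms, without disturbing the exact dynamics.

Section \ref{prel} collects the facts we need on contraction metrics and computability. Sections \ref{tape}, \ref{mono} and \ref{quad} contain the three steps, and the two main theorems conclude Section \ref{quad}. In Section \ref{ex} we apply Theorem \ref{main} to three examples.

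\section{Preliminaries}\label{prel}

We write $|\cdot|$ for the Euclidean norm. Derivatives of norms along solutions are upper right Dini derivatives.

\begin{definition}[Contraction metric]
A $C^1$ function $M$ with values in the symmetric positive definite matrices is a contraction metric for $\dot x=f(x)$ on a compact set $K$ if $M\,Df+Df^TM+M'$ is negative definite on $K$. Here $M'_{ij}=\nabla M_{ij}\cdot f$.
\end{definition}

We use the following results, numbered as in the arXiv version of \cite{GHM}. Let $f$ be smooth.
\begin{itemize}
\item If a non-empty, compact, connected and positively invariant set carries a contraction metric, then it lies in the basin of an exponentially stable equilibrium \cite{G}, \cite[Theorem 2.6]{GHM}. An exponentially stable equilibrium has a contraction metric on every compact subset of its basin \cite{GW}, \cite[Theorem 2.8]{GHM}.
\item Verification Problem 4.6 of \cite{GHM} consists of finitely many semialgebraic conditions on a triangulation and on matrices at its vertices. A feasible solution defines a CPA contraction metric, which has the same consequences as a $C^1$ metric \cite[Theorems 2.6 and 4.9]{GHM}. Suppose that a compact set lies in a positively invariant open ball whose closure is in the basin of an exponentially stable equilibrium. Then the problem is feasible on some triangulation containing that set in its interior \cite[Theorem 4.12]{GHM}.
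\end{itemize}

For $a\in[0,k]$ we have $\langle f_a(x),x\rangle\le-(\min_iD_{ii})|x|^2+k|F||x|$. Let $\B_k$ be a closed ball about $0$ with rational radius larger than $k|F|/\min_iD_{ii}$. It is positively invariant and every solution enters it. This gives the following.

\begin{lemma}[Stability and contraction]\label{equiv}
For $a\in[0,k]$ the following are equivalent: \eqref{sys} is globally stable; there is a contraction metric on $\B_k$; the Verification Problem is feasible on a triangulation containing $\B_k$ in its interior.
\end{lemma}

\begin{definition}[Computability]
A subset of an interval $J$ is effectively open if it is the intersection of $J$ with the union of a computable sequence of rational open intervals. A point is computable if an algorithm approximates it by rational points to any prescribed accuracy. A real number is lower semicomputable if it is the supremum of a computable sequence of rationals.
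\end{definition}

\begin{lemma}[Semi-decidability]\label{semi}
For a rational forced quadratic system, the set of amplitudes $a\in[0,\infty)$ at which it is globally stable is effectively open and contains $0$.
\end{lemma}
\begin{proof}
At $a=0$ the norm of every solution decays exponentially. The conditions on a contraction metric on $\B_k$ are open in $a$ and in the $C^1$-norm of $M$. So at a globally stable $a<k$ there is a polynomial metric with rational coefficients that works for all nearby amplitudes. Enumerate all $k$, all such matrix polynomials $M$, and all rational intervals $I\subset(-\infty,k)$. By Tarski's theorem \cite{Tar} we can decide whether $M$ is a contraction metric on $\B_k$ for all $a\in I\cap[0,k]$. We output $I$ if it is.
\end{proof}

\begin{lemma}[Kreisel and Lacombe \cite{KL}]\label{cover}
For every rational $\varepsilon>0$ there is an effectively open subset of $\R$ of measure at most $\varepsilon$ that contains all computable numbers.
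\end{lemma}
\begin{proof}
For each $j\ge1$ ask the $j$th program for an approximation with error at most $\varepsilon2^{-j-2}$. If it answers, enumerate the interval of radius $\varepsilon2^{-j-1}$ about the answer.
\end{proof}

In the next three sections, $C\subset(0,1]$ is a non-empty compact set such that $\R\setminus C=\bigcup_{j\ge1}I_j$ is effectively open.

\section{First Realization using a Tape Machine}\label{tape}

A \emph{tape machine} has finitely many states and a bi-infinite tape. Cell $i$ carries a read-only bit $\sigma_i$ and a work symbol from a finite alphabet containing a blank. In one step the machine inspects the cells within a fixed distance of the head. It then either stops, or changes its state and the inspected work symbols and moves the head by at most one cell. A run may start from \emph{any} configuration, even one with infinitely many non-blank cells.

Given $b\in\R$, we attach to a run a real \emph{register}, which the machine cannot read. A move from cell $i$ to cell $i+1$ adds $b-\sigma_i$ to the register, and the reverse move subtracts this amount.

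\begin{proposition}[Machine for $C$]\label{machine}
There is a tape machine with the following properties.
\begin{enumerate}
\item[(i)] For every $b\in C$ there is an infinite run whose register stays in $[0,1]$.
\item[(ii)] If $b\in\R$ and there is an infinite run whose register stays in $[-3,3]$, then $b\in C$.
\end{enumerate}
\end{proposition}

We first describe the machine.

\emph{The program.} The input is an infinite sequence of bits. At stage $k=1,2,\dots$ the program reads the first $k$ bits and computes their mean $\bar\sigma$. It rejects if $[\bar\sigma-6/k,\bar\sigma+6/k]\subset I_j$ for some $j\le k$. By \cite{Min} this can be implemented with $r\ge2$ counters, initially zero, and four kinds of instructions: increment; zero test with decrement; branch on the input bit whose index is the first counter plus one; reject. After each instruction we increment a counter which is never decreased. Thus every infinite computation, from whatever configuration, has unbounded counters.

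\emph{Frames.} A frame with direction $d=\pm1$ consists of $r+1$ successive non-blank cells, called marks $0,\dots,r$ and numbered in direction $d$. Counter $i$ is the number of blanks between marks $i-1$ and $i$. The input is the sequence of read-only bits following mark $0$, so the bit to be read lies under mark $1$. The state of the machine includes $d$, the position in the program and the number of the current mark.

There are two operations on a frame. A \emph{shift} moves the current mark, whose number must be at least $1$, together with the head to an adjacent cell. The machine stops if that cell is not blank. A \emph{seek} takes the head to the preceding or the following mark of the frame. Each instruction is executed by a \emph{round}. This is a bounded sequence of operations which begins and ends at mark $0$ and first visits all marks. Counter $i$ is changed by shifting marks $i,\dots,r$ in the appropriate order. If the program rejects, the machine stops.

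If an increment is due and the cell after mark $r$ is not blank, the machine abandons the program. Each further round then decrements a non-zero counter. When all counters are zero, the machine \emph{returns}. It checks that the cell under the head records a seek in direction $d$ and that the next $r$ cells are not blank, and stops otherwise. It then erases these $r+1$ cells and resumes the recorded seek.

\emph{Calls.} A seek in direction $d'$ moves the head one cell at a time until it meets a non-blank cell. After each move onto a blank cell, define the \emph{room} as the number, possibly infinite, of consecutive blanks starting at the head in direction $d'$. If the room exceeds $r$, which can be seen locally, the machine makes a \emph{call} before moving on. It writes $r+1$ adjacent marks, records its state in mark $0$, and starts the program in this new frame with direction $d'$.

\medskip
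\noindent{\bf Proof of Proposition \ref{machine}:}
Inside a called frame, all seeks run between two of its marks. So the inner calls have finite room, smaller than that of the frame if the latter is finite. By induction on the room, a call with finite room either leads to a rejection or returns with the tape and the head restored. It follows that every call executes the program faithfully until its room is exhausted or a rejection occurs.

(i) Put $\sigma_i=\lfloor(i+1)b\rfloor-\lfloor ib\rfloor$ and start a seek on a blank tape. The register can be taken to be $ib-\lfloor ib\rfloor$ when the head is at $i$. Any $k$ consecutive bits have mean within $1/k$ of $b$, so no call rejects. The first call has infinite room, and hence the run is infinite.

(ii) Suppose that $b\notin C$. If the head visits cells $i$ and $i+k$, the bound on the register gives
\begin{equation}\label{disc}
|kb-(\sigma_i+\dots+\sigma_{i+k-1})|\le6 .
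\end{equation}
Choose $j\le k$ with $[b-12/k,b+12/k]\subset I_j$. There is an $N>r$ such that room $N$ suffices to run the program to the end of stage $k$ on any input. A call with room at least $N$ visits the first $k$ input cells and their neighbours, so by \eqref{disc} it leads to a rejection. Thus every call made during the run has room less than $N$, and returns. Delete these calls, up to and including their returns. The remaining run is still infinite.

In this run every seek ends, and a seek from mark to mark crosses fewer than $N$ blanks. From the first complete round on, the machine therefore executes the program, from some configuration, with counters less than $N$. This cannot continue forever. So it abandons the program, clears the counters and returns. Repeating the argument, we see that it returns infinitely often.

Let $\ell_j$ be the number of consecutive blanks starting at the head, in the direction of the resumed seek, immediately after the $j$th return. This seek moves on by one cell, where the room is $\ell_j-1$. Hence $\ell_j\le N$. Now number the non-blank cells in the direction of the resumed frame, consistently with the mark number in the state. The $\ell_j$ blanks lie between marks $0$ and $r$. Seeks and shifts preserve the numbering and do not move the cells numbered $0$ and $r+1$. The next return erases marks $0,\dots,r$, so $\ell_{j+1}$ is the distance between those two cells. Thus $\ell_{j+1}>\ell_j$ for all $j$, a contradiction.
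\hspace*{\fill}$\Box$

\section{Second Realization using Monodromy}\label{mono}

We now turn the machine into a polynomial flow. Polynomial approximation will only affect the path along which a linear differential equation is solved. The result of solving it depends only on the homotopy class of the path, so no errors accumulate.

Write a configuration as two infinite words over an alphabet $\{0,\dots,m-1\}$. The first is the state followed by the cells to the left of the head, read leftwards. The second lists the cells from the head rightwards. The machine is given by rules $j=1,\dots,J$. Rule $j$ replaces a pair of prefixes $(\alpha_1,\alpha_2)$ by a pair $(\beta_1,\beta_2)$ and adds one of $0,\pm b,\pm(b-1)$ to the register. We take all the words $\alpha_\nu$ to have the same length.

Choose an integer $N$ such that $\lambda=e^{-2\pi N}$ satisfies $6m\lambda<1$. Let $\Delta\subset\C$ be the closed unit disc, and put
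\[
\tau_s(\xi)=\lambda(\xi+3s),\qquad \tau_{s_1\dots s_k}=\tau_{s_1}\circ\dots\circ\tau_{s_k}.
\]
The discs $\tau_s(\Delta)$ are disjoint and lie in $\frac12\Delta$. The \emph{code} of an infinite word is $\lim_k\tau_{s_1\dots s_k}(0)$. For rule $j$ define
\[
\Delta_j=\tau_{\alpha_1}(\Delta)\times\tau_{\alpha_2}(\Delta),\qquad
T_j=(\tau_{\beta_1}\tau_{\alpha_1}^{-1},\tau_{\beta_2}\tau_{\alpha_2}^{-1}).
\]
The $\Delta_j$ are disjoint, and $T_j$ executes rule $j$ on codes. The codes of the configurations to which some rule applies form a compact set $\Sigma\subset\bigcup_j\Delta_j^\circ$.

\begin{lemma}[Orbits are runs]\label{runs}
If $\xi^k\in\Delta_{j_k}$ and $\xi^{k+1}=T_{j_k}\xi^k$ for all $k\ge0$, then there is a run which uses the rules $j_0,j_1,\dots$.
\end{lemma}
\begin{proof}
Define the address of $\xi\in\Delta$ as the longest finite or infinite word such that $\xi\in\tau_\alpha(\Delta)$ for all its prefixes $\alpha$. The address of $\tau_\beta(\xi)$ is $\beta$ followed by the address of $\xi$. So $T_{j_k}$ acts on the two addresses of $\xi^k$ as rule $j_k$. Keep those symbols of the addresses of $\xi^0$ that are read at some time, and complete them arbitrarily to a configuration.
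\end{proof}

For $\zeta\in\C\setminus\{1,\dots,6\}$, $u=(u_1,u_2)\in\C^2$ and $w\in\R$, consider the equations
\begin{equation}\label{fuchs}
du_1=\Big(\frac{iNu_1}{\zeta-1}+\frac1{\zeta-2}\Big)d\zeta,\quad
du_2=\Big(\frac{iNu_2}{\zeta-3}+\frac1{\zeta-4}\Big)d\zeta,\quad
dw=\operatorname{Im}\Big(\frac{b\,d\zeta}{\zeta-5}-\frac{d\zeta}{\zeta-6}\Big).
\end{equation}
Solving them along a path gives an affine map of $(u,w)$, called the transport. It depends only on the homotopy class of the path.

\begin{lemma}[Rules as loops]\label{loops}
There are affine coordinates $\xi=(\xi_1,\xi_2)$ and $\omega=w/2\pi$ over the point $\zeta=i$, and loops $\gamma_j$ based at $i$ and independent of $b$, such that transport along $\gamma_j$ applies $T_j$ to $\xi$ and changes $\omega$ as rule $j$ changes the register.
\end{lemma}
\begin{proof}
Consider the six loops that go straight from $i$ towards a pole, around it in the positive sense, and back. Each acts on only one of $u_1,u_2,w$. The loop around $1$ acts on $u_1$ with linear part $e^{iN\cdot2\pi i}=\lambda$. Let $E$ be a branch of $(\zeta-1)^{iN}$ along the loop around $2$. By variation of constants, this loop translates $u_1$ by $2\pi iE(i)/E(2)\ne0$. In a suitable affine coordinate the two maps are thus $\xi_1\mapsto\lambda\xi_1$ and $\xi_1\mapsto\xi_1+1$. The same holds for $u_2$. The last two loops add $b$ and $-1$ to $\omega$. All the required maps are products of these six maps and their inverses.
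\end{proof}

\begin{proposition}[Polynomial flow for $C$]\label{flow}
There are a polynomial vector field $G$ on $\R^8$ with rational coefficients and first component $0$, and compact sets $K\subset(K^+)^\circ$, with the following properties.
\begin{enumerate}
\item[(i)] Every $b\in C$ is the first coordinate of a forward orbit contained in $K$.
\item[(ii)] The first coordinate of every forward orbit contained in $K^+$ belongs to $C$.
\end{enumerate}
\end{proposition}
\begin{proof}
The variables are $(b,v,u,w)\in\R\times\R^2\times\C^2\times\R$. Write $v=e^\varrho(\cos\theta,\sin\theta)$. Let $\cR\subset\R^2$ be the union of a \emph{hub} and $J$ \emph{lanes},
\[
\{|\theta|\le1,\ 0\le\varrho\le J+1\},\qquad
\{1\le\theta\le2\pi-1,\ |\varrho-j|\le\tfrac13\}\quad(j=1,\dots,J).
\]
Parametrize $\gamma_j$ by $[1,2\pi-1]$. Define $Z_0=i$ on the hub and $Z_0=\gamma_j(\theta)$ on lane $j$. Let $\delta>0$ be smaller than the distance from the loops to the poles. Choose a polynomial $Z:\R^2\to\C$, whose real and imaginary parts have rational coefficients, with $|Z-Z_0|<\delta$ on $\cR$.

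We let $(u,w)$ follow \eqref{fuchs} along $\zeta=Z(v(t))$. For $v$ in the hub, transport from $Z(v)$ to $i$ inside the disc $|\zeta-i|<\delta$ defines continuous functions $(\xi,\omega)$ of $(b,v,u,w)$. They are constant as long as $v(t)$ stays in the hub. If $v(t)$ passes from the hub through lane $j$ back to the hub, they change exactly as in Lemma \ref{loops}, because the straight homotopy from $Z$ to $Z_0$ avoids the poles.

The union of the hub, one lane and a second copy of the hub is compact and simply connected. So transport within it is a continuous function of $b$ and the end points. Hence there is an $R_0$, independent of the path, such that $|(u,w)|\le R_0$ during each such passage that starts with $b,\omega\in[0,1]$ and $\xi\in\Delta^2$.

Choose a continuous function $\chi:\C^2\to[1,J]$ with $\chi=j$ on $\Delta_j$. Choose a continuous $\varphi\ge0$, supported in $(-\frac12,\frac12)$, with $(J+1)\exp(-\int\varphi)\le\frac1{10}$. Put $c_0=\varphi(\theta)(\chi(\xi)-\varrho)$ over the hub and $c_0=0$ over the lanes. Let $c$ be a rational polynomial with $|c-c_0|\le\frac1{100}$ for $b\in[-1,2]$, $v\in\cR$ and $|(u,w)|\le R_0+1$. We set
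\[
\dot b=0,\qquad \dot v=(-v_2,v_1)+cv,
\]
so that $\dot\theta=1$ and $\dot\varrho=c$. Multiplying the whole vector field by $\prod_{l=1}^6|Z(v)-l|^2$ gives a rational polynomial field $G$. This factor has positive upper and lower bounds on $\cR$, so we may keep $\theta$ as the time.

Let $O$ be the open set defined by $b\in(-1,2)$, $v\in\cR^\circ$, $|(u,w)|<R_0+1$ and the condition
\[
\theta=0\ \Longrightarrow\ \xi\in\textstyle\bigcup_j\Delta_j^\circ\text{ and }|\omega|<3 .
\]
Let $K\subset O$ be the compact set of points with $b\in[0,1]$ and $|(u,w)|\le R_0$ that satisfy both of the following:
\begin{itemize}
\item either $|\varrho-j|\le\frac14$ for some $j\in\{1,\dots,J\}$, or $|\theta|\le\frac12$ and $\frac12\le\varrho\le J+\frac12$;
\item if $|\theta|<1$, then $\xi\in\Sigma$ and $\omega\in[0,1]$.
\end{itemize}
Let $K^+\subset O$ be a compact neighbourhood of $K$.

Consider an orbit in $O$ that crosses the hub with $\xi\in\Delta_j$. For $-\frac12\le\theta\le2\pi-\frac12$ we have $|\dot\varrho-\varphi(\theta)(j-\varrho)|\le\frac1{100}$. So $\varrho$ stays within $\frac1{10}$ of the interval between $\varrho(-\frac12)$ and $j$, and $|\varrho-j|\le\frac15$ for $\theta\ge\frac12$. The orbit therefore takes lane $j$ and executes rule $j$. Now (ii) follows from Lemma \ref{runs} and Proposition \ref{machine}(ii).

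For (i), start at $\theta=-\frac12$, $\varrho=1$, with $(\xi,\omega)$ the code and register of the run in Proposition \ref{machine}(i). The same estimates, together with the choice of $R_0$, show that the orbit stays in $K$ as long as it stays in $O$. Hence it never leaves $K$.
\end{proof}

\section{Third Realization using Quadratic Interactions}\label{quad}

In this section we store the state of $G$ in the direction of a tensor $Y$. A feedback sustains the amplitude of $Y$ only while this state is near $K$. Fix a rational $a_0>0$ with $C\subset[a_0,1]$.

\subsection{The system}

Choose $d\ge2$ with $\deg G\le d-1$. For $y=(y_0,\tilde y)\in\R\times\R^8$ put
\[
\hat G(y)=\big(0,\,y_0^{d-1}G(\tilde y/y_0)\big),\qquad A(y)=\hat G(y)y^T-y\hat G(y)^T .
\]
If $\dot y=A(y)y$ and $y_0>0$, then $z=\tilde y/y_0$ satisfies $\dot z=|y|^2y_0^{d-2}G(z)$. The matrix $A(y)$ is skew-symmetric and its entries are forms of degree $d$. So there is a rational linear map $\mathbf A$ from $T=(\R^9)^{\otimes d}$ to the skew-symmetric matrices with $\mathbf A(y^{\otimes d})=A(y)$. Define
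\[
Q_0(Y)=\big(\mathbf A(Y)\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes\mathbf A(Y)\big)Y .
\]
Then $Q_0$ is quadratic and $\langle Q_0(Y),Y\rangle=0$ on $T$. Moreover, $Y=y^{\otimes d}$ solves $\dot Y=Q_0(Y)$ whenever $\dot y=A(y)y$.

Index the coordinates of $T$ by $I\in\{0,\dots,8\}^d$, and abbreviate $Y_{(i,0,\dots,0)}$ to $Y_i$. On the half-space $Y_0>0$ put $z(Y)=(Y_1,\dots,Y_8)/Y_0$. For each remaining index $I$, let $i$ be its last non-zero entry and let $I'$ be obtained by replacing that entry by $0$. Put
\[
e_I=Y_0Y_I-Y_iY_{I'},\qquad n_I=\tfrac12\nabla e_I .
\]
These equations can be solved successively for the $Y_I$. Thus $(Y_0,z,(e_I))$ are global coordinates on the half-space, and there the common zero set of the $e_I$ is the cone $\Gamma=\{y^{\otimes d}:y_0>0\}$. We have shown:
\begin{equation}\label{lift}
\parbox{0.85\textwidth}{For any scalar function $g(t)$, the field $(g-1)Y+Q_0(Y)$ is tangent to $\Gamma$. On $\Gamma$ it moves $z(Y)$ along the orbits of $G$, with a positive continuous factor in the speed.}
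\end{equation}
With two further variables $p,q$ we also put $e_*=pY_1-qY_0$ and $n_*=\nabla_Ye_*$. Let $k$ range over the indices $I$ above and $*$. Then $\langle n_k,Y\rangle=e_k$ for all $k$.

Our system has scalar variables $s,p,q,g,h$ and vector variables $Y$, $m=(m_k)$ and $W=(W_0,W_1,\dots)$:
\begin{equation}\label{big}
\begin{aligned}
\dot s&=-s+a,\qquad \dot p=-p-sq+a,\qquad \dot q=-q+sp,\\
\dot Y&=-Y+gY+Q_0(Y)-\beta\textstyle\sum_km_kn_k,\\
\dot m_k&=-\kappa m_k+\beta e_k,\\
\dot g&=-\kappa g-|Y|^2+\kappa P^{-1}W_0h,\\
\dot h&=-\kappa h-\kappa P^{-1}W_0g+\kappa Pa,\\
\dot W&=\kappa_1\big(-W+R(Y,m)W+a\mathbf c\big).
\end{aligned}
\end{equation}
Here $R(Y,m)$ is a skew-symmetric matrix depending linearly on $(Y,m)$, $\mathbf c$ is a constant vector, and $\beta=\sqrt{\Lambda\kappa}$. All constants will be rational, and $\Lambda,\kappa$ will be perfect squares. The quadratic terms cancel in the derivative of the squared norm of the state. So \eqref{big} is a rational forced quadratic system.

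The first three equations are closed, and
\begin{equation}\label{spq}
(s,p,q)=(a,\bar p,\bar q)+O(e^{-t/2}),\qquad \bar p=\frac a{1+a^2},\quad \bar q=a\bar p .
\end{equation}
In the limit, the equation $e_*=0$ says that $z_1(Y)=a$, provided $a>0$.

We now specify the feedback. Let $\hat K$ be the compact set of unit vectors $Y\in\Gamma$ with $z(Y)\in K$. For $Y\ne0$ write $\delta(Y)=\dist(Y/|Y|,\hat K)$. Fix $\eta>0$ so small that $Y_0>0$ and $z(Y)\in K^+$ on the compact set
\[
\cY=\{Y:\tfrac14\le|Y|\le16,\ \delta(Y)\le2\eta\}.
\]
Put $\rho=|(Y,m)|$ and
\[
\cG=\{(Y,m):1<\rho<8,\ Y\ne0,\ \delta(Y)<\eta\}.
\]
Given $L\ge1$, choose a continuous function $\psi(Y,m)$ with values in $[-4L/a_0^2,\,2/a_0^2]$ such that
\begin{equation}\label{psi}
\psi=-4L/a_0^2\ \text{ outside }\cG,\qquad
\psi=2/a_0^2\ \text{ if }m=0,\ 2\le|Y|\le4,\ \delta(Y)=0 .
\end{equation}
Put $g_+=2/a_0^2+1$ and $\Psi=\sup|\psi|+1$.

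The constants are chosen in the order
\[
\Lambda,\qquad L,\qquad \kappa,\qquad P,\qquad (R,\mathbf c),\qquad \kappa_1 .
\]
Each requirement below involves only earlier constants and is uniform in $a\in[0,1]$. From the outset we require
\begin{equation}\label{kappa}
\kappa\ge\max\{256,\ 2(g_++L),\ 4(\Psi+2)\}.
\end{equation}

\subsection{The feedback}

\begin{lemma}[Approximation by resolvents]\label{res}
Let $\psi$ be continuous on a compact set of vectors $v$, and let $\varepsilon_0>0$. There are a rational linear map $R$ into the skew-symmetric matrices of some size, and a rational vector $\mathbf c$, such that the component $0$ of $(I-R(v))^{-1}\mathbf c$ differs from $\psi(v)$ by at most $\varepsilon_0$ on this set.
\end{lemma}
\begin{proof}
We may assume that $\psi$ is a rational polynomial. The indices of the matrix will be the nodes of a tree with root $0$. For each monomial $\gamma v_{i_1}\cdots v_{i_j}$ with $j\ge1$, attach a separate path with nodes $1,\dots,j$ to the root. On it put $R_{l-1,l}=-R_{l,l-1}=\varepsilon v_{i_l}$, and give $\mathbf c$ the value $\gamma\varepsilon^{-j}$ at the last node. Let $\mathbf c_0$ be the constant term of $\psi$, and let all other entries vanish. By the Neumann series, the entry of $(I-R)^{-1}$ from the last node to the root is $\varepsilon^jv_{i_1}\cdots v_{i_j}+O(\varepsilon^{j+1})$, and its entry at $(0,0)$ is $1+O(\varepsilon)$. So the component in question is $\psi(v)+O(\varepsilon)$. Take $\varepsilon$ small and rational.
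\end{proof}

\begin{lemma}[Realization of the feedback]\label{feed}
Given $\Lambda,L,\kappa$, one can choose $P,R,\mathbf c,\kappa_1$ such that the following holds for all $a\in[0,1]$. Every solution of \eqref{big} enters a positively invariant set $\cN$ on which $p^2+q^2\le4$, $g\le g_+$ and
\begin{equation}\label{u}
\dot g=\kappa(u-g)\qquad\text{with}\qquad \Big|u-a^2\psi(Y,m)+\frac{|Y|^2}\kappa\Big|\le\frac14 .
\end{equation}
Any values with $(s,p,q)=(a,\bar p,\bar q)$, $\rho=3$ and $g=0$ can be completed to a point of $\cN$.
\end{lemma}
\begin{proof}
We define $\cN$ by a list of inequalities. Given the earlier ones, each is eventually satisfied and is then preserved. The first is $p^2+q^2\le4$. Next, the vector $X=(Y,m,g,h)$ satisfies, whatever $W$ is,
\[
\tfrac12\tfrac{d}{dt}|X|^2=-|Y|^2-\kappa(|m|^2+g^2+h^2)+\kappa Pah\le-|X|^2+\tfrac12\kappa P^2 .
\]
The second inequality is therefore $|X|\le\sqrt\kappa\,P$. We fix $P\ge16\Psi^2\sqrt\kappa$.

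Apply Lemma \ref{res} on the ball $\rho\le\sqrt\kappa P$ with $\varepsilon_0=\frac1{16}$, and put $W^*=a(I-R(Y,m))^{-1}\mathbf c$. The equations for $Y$ and $m$ do not contain $W$. So $|\dot W^*|\le C'$ with $C'$ independent of $\kappa_1$. Since $R$ is skew-symmetric,
\[
\tfrac d{dt}|W-W^*|\le-\kappa_1|W-W^*|+C' .
\]
Choose $\kappa_1>16C'$. The third inequality is $|W-W^*|\le\frac1{16}$. It implies $|W_0-a\psi|\le\frac18$ and $|W_0|\le\Psi$.

Now $\frac d{dt}|h-Pa|\le-\kappa|h-Pa|+\kappa\Psi\sqrt\kappa$, and the fourth inequality is $|h-Pa|\le2\Psi\sqrt\kappa$. It gives $|P^{-1}W_0h-aW_0|\le\frac18$, which proves \eqref{u}. In particular $u\le g_+-\frac34$, and the last inequality is $g\le g_+$. For the final assertion take $h=Pa$ and $W=W^*$.
\end{proof}

\begin{lemma}[The equilibrium]\label{eq}
For every $a\in[0,1]$, system \eqref{big} has an exponentially stable equilibrium $x_*(a)$ with $(Y,m)=0$. Every solution with $\rho(t)\to0$ converges to it.
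\end{lemma}
\begin{proof}
For $(Y,m)=0$ the equilibrium equations give $(s,p,q)=(a,\bar p,\bar q)$, $W=a\mathbf c$, and a regular linear system for $(g,h)$. This equilibrium lies in $\cN$, so $g=u\le\frac14$ there by \eqref{psi} and \eqref{u}. The Jacobian is block triangular with respect to $s$, $(p,q)$, $(Y,m)$, $W$, $(g,h)$. Each diagonal block has negative definite symmetric part, which proves exponential stability. If $\rho\to0$, then first $W$ and then $(g,h)$ solves a uniformly contracting linear equation with convergent coefficients. So these variables converge as well.
\end{proof}

The amplitude satisfies
\begin{equation}\label{rho}
\rho\dot\rho=(g-1)|Y|^2-\kappa|m|^2 .
\end{equation}
If $a\le a_0/2$, then $u\le\frac34$ in $\cN$. So eventually $g\le\frac78$, and $\rho\to0$. From now on let $a\ge a_0/2$.

\begin{lemma}[Bounds on the amplitude]\label{amp}
Consider a solution in $\cN$. If $(Y,m)\notin\cG$ on $[t_0,t]$, then
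\begin{equation}\label{kill}
\rho(t)\le2\rho(t_0)e^{-L(t-t_0)} .
\end{equation}
There is a time at which $\rho\le8$, and $\rho\le16$ after any such time. If $\rho<\frac12$ at some time, then $\rho\to0$.
\end{lemma}
\begin{proof}
Outside $\cG$ we have $u\le1-L$, and hence $g-1\le-L+(g_++L)e^{-\kappa(t-t_0)}$. As $\kappa\ge L$, \eqref{rho} gives the same upper bound for $\dot\rho/\rho$. Integration and \eqref{kappa} yield \eqref{kill}. The other assertions follow by applying \eqref{kill} to the intervals on which $\rho\ge8$ or $\rho\le1$.
\end{proof}

\subsection{Solutions that do not converge}

\begin{lemma}[Non-convergence implies $a\in C$]\label{sound}
The constants $\Lambda,L,\kappa$ can be chosen such that $a\in C$ whenever some solution of \eqref{big} does not converge to $x_*(a)$.
\end{lemma}
\begin{proof}
Fix such a solution. All estimates below hold for sufficiently large $t$. By Lemmas \ref{eq} and \ref{amp} we have $\frac12\le\rho\le16$. By \eqref{u} and \eqref{kappa} it follows that $|g|\le\Psi+2$. In terms of $\mu=\kappa m/\beta$ and $e=(e_k)$,
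\begin{equation}\label{mu}
\dot Y=(g-1)Y+Q_0(Y)-\Lambda\textstyle\sum_k\mu_kn_k,\qquad \dot\mu=\kappa(e-\mu).
\end{equation}

\emph{Step 1: $Y$ stays in $\cY$.} Let $E$ be one plus the maximum of $|e|$ for $|Y|\le16$ and $p^2+q^2\le4$. Then $|\mu|\le E$. We require $\kappa\ge16\Lambda E^2$. This gives $|m|\le\frac14$ and thus $|Y|\ge\frac14$. The term $(g-1)Y$ does not move the direction $Y/|Y|$. So the speed of this direction is bounded by a number $\upsilon$ that depends on $\Lambda$, but not on $L$ or later constants. We require $32e^{-L\eta/\upsilon}<\frac12$. If $\delta(Y)\ge2\eta$ at some time, then $(Y,m)\notin\cG$ during the next $\eta/\upsilon$ time units, and \eqref{kill} gives $\rho<\frac12$. This is impossible, so $Y\in\cY$.

\emph{Step 2: the constraints become exact.} Let $\bar e_k,\bar n_k$ be $e_k,n_k$ with $(p,q)$ replaced by $(\bar p,\bar q)$. Then $\bar e_*=\bar pY_0(z_1-a)$, so $(Y_0,z_2,\dots,z_8,\bar e)$ are coordinates on the half-space. The set $\{\bar e=0\}$ is $\Gamma\cap\{z_1=a\}$, and $Q_0$ is tangent to it by \eqref{lift}. By compactness there are $c_0,C_0>0$, independent of the constants being chosen, such that for $Y\in\cY$ and $a\in[a_0/2,1]$
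\[
\Big|\sum_k\bar e_k\bar n_k\Big|^2\ge c_0|\bar e|^2,\qquad |D\bar e(Y)\,Q_0(Y)|\le C_0|\bar e| .
\]
Let $d_k\in\{1,2\}$ be the degree of $\bar e_k$ in $Y$, so that $\nabla\bar e_k=d_k\bar n_k$. By \eqref{spq} and \eqref{mu},
\[
\dot{\bar e}_k=d_k(g-1)\bar e_k+\nabla\bar e_k\cdot Q_0-\Lambda d_k\sum_l\langle\bar n_k,\bar n_l\rangle\mu_l+O(e^{-t/2}).
\]
Put $V=(\sum_k\bar e_k^2/d_k)^{1/2}$ and $S=|\mu-\bar e|$. Using $g\le g_+$ in the first of the following inequalities and $|g|\le\Psi+2$ in the second, we obtain
\begin{align*}
\dot V&\le(C_1-c_0\Lambda)V+C_1\Lambda S+O(e^{-t/2}),\\
\dot S&\le-\kappa S+C_2(V+S)+O(e^{-t/2}).
\end{align*}
Here $C_1$ is independent of all the constants being chosen, and $C_2>0$ depends only on $\Lambda$ and $L$. We require $c_0\Lambda\ge C_1+2$ and $\kappa\ge1+C_2+C_1C_2\Lambda$. Then $\Phi=V+S/C_2$ satisfies $\dot\Phi\le-\Phi+O(e^{-t/2})$. Hence
\begin{equation}\label{decay}
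|\bar e|+|\mu|=O(e^{-t/2}).
\end{equation}

\emph{Step 3: the limit set.} The solution is bounded, so its $\omega$-limit set is non-empty and invariant. On this set $m=0$, $Y\in\Gamma\cap\cY$ and $z_1(Y)=a$. By \eqref{lift}, $z(Y)$ traverses a whole forward orbit of $G$, since the factor in the speed is bounded below on $\Gamma\cap\cY$. This orbit lies in $K^+$. Proposition \ref{flow}(ii) gives $a\in C$.
\end{proof}

\begin{lemma}[$a\in C$ implies non-convergence]\label{complete}
If $a\in C$, then \eqref{big} has a solution with $|Y(t)|\ge2$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Choose $Y(0)\in\Gamma$ of norm $3$ such that $z(Y(0))$ starts a forward orbit in $K$ with first coordinate $a$. Put $m=0$, $g=0$ and $(s,p,q)=(a,\bar p,\bar q)$, and complete these values to a point of $\cN$. By \eqref{lift} and uniqueness of solutions, we have $e=0$, $m=0$ and $Y/|Y|\in\hat K$ for all $t\ge0$. Lemma \ref{amp} gives $\rho\le16$, and thus $|g|\le\Psi+2\le\kappa/4$ for all $t\ge0$.

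The function $\ell=\log|Y|+g/\kappa$ satisfies $\ell(0)=\log3$ and $\dot\ell=u-1$. Whenever $\ell=\log3$ we have $2\le|Y|\le4$. As $a\ge a_0$, \eqref{psi} and \eqref{u} then give $u\ge2-16/\kappa-\frac14>1$. So $\ell\ge\log3$ for all $t\ge0$, and $|Y|\ge3e^{-1/4}>2$.
\end{proof}

We can now prove the two main results.

\begin{theorem}[Stability sets of forced quadratic systems]\label{main}
For $U\subset[0,1]$ the following are equivalent.
\begin{enumerate}
\item[(a)] $U$ is effectively open in $[0,1]$ and contains $0$.
\item[(b)] There is a rational forced quadratic system, in some dimension, such that $U$ is the set of $a\in[0,1]$ at which it is globally stable.
\end{enumerate}
In (b), $U$ is also the set of $a\in[0,1]$ for which there is a contraction metric on $\B_1$. The system can be chosen to have an exponentially stable equilibrium for every $a\in[0,1]$.
\end{theorem}
\begin{proof}
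Lemma \ref{semi} shows that (b) implies (a). Assume (a). If $U=[0,1]$, take $Q=0$. Otherwise $C=[0,1]\setminus U$ satisfies our standing assumptions, and Lemmas \ref{eq}, \ref{sound} and \ref{complete} show that \eqref{big} has the required properties. The statement on contraction metrics is Lemma \ref{equiv}.
\end{proof}

\begin{theorem}[A basin containing all computable points]\label{basin}
There is a rational forced quadratic system which, at $a=1$, has an exponentially stable equilibrium whose basin of attraction $\mathcal A$ contains every computable point of $\R^n$, but is not $\R^n$. In particular, the function $x\mapsto\dist(x,\R^n\setminus\mathcal A)$ is not computable.
\end{theorem}
\begin{proof}
By Lemma \ref{cover} we can choose $C$ non-empty and without computable points. In \eqref{big} put $a=1$, and delete the variables $s,p,q,m_*$ and all terms containing them. The proofs above remain valid with the condition $z_1=a$ omitted; in Step 2 the coordinates are now $(Y_0,z,e)$. So the equilibrium is exponentially stable. The proof of Lemma \ref{complete}, applied to any forward orbit in $K$, shows that $\mathcal A\ne\R^n$.

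Let $x(0)\notin\mathcal A$. Then $Y\in\cY$ for large $t$, and \eqref{decay} holds. The function $z_1$ is homogeneous of degree zero, and its derivative along $Q_0$ vanishes on $\Gamma$. Therefore $\frac d{dt}z_1(Y)=O(|e|+|\mu|)=O(e^{-t/2})$. So there are a number $b$ and integers $t_0,C'$ with
\[
|z_1(Y(t))-b|\le C'e^{-t/2}\qquad(t\ge t_0).
\]
Step 3 shows that $b\in C$. If $x(0)$ were computable, then $x(t)$ would be computable uniformly in $t\in\mathbb N$ \cite{GZB}. The estimate would make $b$ computable, which is a contradiction.

Finally, if the distance to a non-empty closed set is computable, one can compute a nested sequence of shrinking rational balls that meet the set. Their limit is a computable point of the set.
\end{proof}

\section{Examples}\label{ex}

\subsection{The size of a certificate}

Let $H\subset\{1,2,\dots\}$ be the halting set and put $a_j=\frac12+2^{-j}$. The set
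\[
U=[0,1]\setminus\big(\{\tfrac12\}\cup\{a_j:j\notin H\}\big)
\]
is effectively open, and $a_j\in U$ if and only if $j\in H$.

\begin{corollary}[Undecidability in degree two]
There is one rational forced quadratic system for which the set of globally stable rational amplitudes in $[0,1]$ is a complete computably enumerable set. Thus global stability and the existence of a contraction metric on $\B_1$ are undecidable. No computable function of $j$ bounds, for all $j\in H$, the least number of simplices for which the Verification Problem at $a_j$ is feasible on a triangulation containing $\B_1$ in its interior.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} to $U$. Feasibility with at most a given number of simplices is a first-order statement about real numbers, namely the vertices and the variables of the problem. It is therefore decidable \cite{Tar}. By Lemma \ref{equiv}, a computable bound would decide $H$.
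\end{proof}

\subsection{The critical amplitude}

\begin{corollary}[Critical amplitudes]
The finite critical amplitudes of rational forced quadratic systems are exactly the positive lower semicomputable real numbers. In particular, the critical amplitude can be the non-computable number $\sum_{j\in H}2^{-j}$.
\end{corollary}
\begin{proof}
By Lemma \ref{semi} the critical amplitude is positive. By compactness, we can enumerate the rationals $r\ge0$ such that the system is globally stable on all of $[0,r]$. Their supremum is the critical amplitude. Conversely, if $\alpha\in(0,1)$ is lower semicomputable, apply Theorem \ref{main} to $U=[0,\alpha)$. Multiplying $F$ by a positive rational number gives the other values.
\end{proof}

Rescaling $x$ and $t$ turns $\dot x=-\nu Dx+Q(x)+F$ into \eqref{sys} with $a=\nu^{-2}$. So the critical viscosity can be non-computable as well. In these examples, contraction metrics give lower bounds converging to the critical amplitude, but no algorithm produces upper bounds converging to it.

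\subsection{Sampling the amplitude}

Apply Theorem \ref{main} to the set of Lemma \ref{cover}, intersected with $[0,1]$.

\begin{corollary}[Computable and typical amplitudes]
For every $\varepsilon>0$ there is a rational forced quadratic system that is globally stable at every computable $a\in[0,1]$, although the globally stable amplitudes in $[0,1]$ have Lebesgue measure at most $\varepsilon$.
\end{corollary}

For this system a verified contraction metric exists at every rational amplitude in $[0,1]$, and each one remains valid on a neighbourhood of that amplitude. Nevertheless, a uniformly random amplitude admits a contraction metric on $\B_1$ with probability at most $\varepsilon$.

\section{Conclusion}

We have determined which subsets of $[0,1]$ occur as the globally stable amplitudes of rational forced quadratic systems. Apart from stability at zero forcing, the only restriction is that stability has a finite certificate. Hence the termination theorem for the RBF--CPA method cannot be complemented by a stopping rule for unsuccessful searches, or by a computable bound on the triangulation. This is so in the presence of an absorbing ball, an exponentially stable equilibrium and an energy-conserving nonlinearity of degree two.

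Our systems have very large dimension, and their construction relies on exact identities between the coefficients. We make no claim about small dimensions, generic coefficients, or Galerkin truncations of the Navier--Stokes equations themselves.

\begin{small}
\begin{thebibliography}{99}
\bibitem{APS} E.~Aylward, P.~Parrilo, and J.-J. Slotine, \emph{Stability and robustness analysis of nonlinear systems via contraction metrics and SOS programming}, Automatica \textbf{44} (2008), 2163--2170.
\bibitem{Bha} S.~S. Bhattacharjee, \emph{Dissipation bounds and hardness in globally asymptotically stable quadratic systems}, arXiv:2610.29512.
\bibitem{BBKT} V.~Blondel, O.~Bournez, P.~Koiran, and J.~Tsitsiklis, \emph{The stability of saturated linear dynamical systems is undecidable}, J. Comput. System Sci. \textbf{62} (2001), 442--462.
\bibitem{G} P.~Giesl, \emph{Converse theorems on contraction metrics for an equilibrium}, J. Math. Anal. Appl. \textbf{424} (2015), 1380--1403.
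\bibitem{GHM} P.~Giesl, S.~Hafstein, and I.~Mehrabinezhad, \emph{Computation and verification of contraction metrics for exponentially stable equilibria}, arXiv:1909.10334.
\bibitem{GW} P.~Giesl and H.~Wendland, \emph{Construction of a contraction metric by meshless collocation}, Discrete Contin. Dyn. Syst. Ser. B \textbf{24} (2019), 3843--3863.
\bibitem{GC} P.~Goulart and S.~Chernyshenko, \emph{Global stability analysis of fluid flows using sum-of-squares}, Physica D \textbf{241} (2012), 692--704.
\bibitem{GZ1} D.~Gra\c ca and N.~Zhong, \emph{An analytic system with a computable hyperbolic sink whose basin of attraction is non-computable}, arXiv:1409.1163.
\bibitem{GZ2} D.~Gra\c ca and N.~Zhong, \emph{Robust non-computability of dynamical systems and computability of robust dynamical systems}, arXiv:2305.14448.
\bibitem{GZB} D.~Gra\c ca, N.~Zhong, and J.~Buescu, \emph{Computability, noncomputability and undecidability of maximal intervals of IVPs}, Trans. Amer. Math. Soc. \textbf{361} (2009), 2913--2927.
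\bibitem{Hoo} P.~K. Hooper, \emph{The undecidability of the Turing machine immortality problem}, J. Symbolic Logic \textbf{31} (1966), 219--234.
\bibitem{Jea} E.~Jeandel, \emph{On immortal configurations in Turing machines}, Computability in Europe, Springer, 2012, pp.~334--343.
\bibitem{Kar} J.~Kari, \emph{A small aperiodic set of Wang tiles}, Discrete Math. \textbf{160} (1996), 259--264.
\bibitem{KO} J.~Kari and N.~Ollinger, \emph{Periodicity and immortality in reversible computing}, Mathematical Foundations of Computer Science, Springer, 2008, pp.~419--430.
\bibitem{Kor} M.~Korda, \emph{Lyapunov stability of polynomial vector fields is undecidable}, arXiv:2609.22058.
\bibitem{KL} G.~Kreisel and D.~Lacombe, \emph{Ensembles r\'ecursivement mesurables et ensembles r\'ecursivement ouverts ou ferm\'es}, C. R. Acad. Sci. Paris \textbf{245} (1957), 1106--1109.
\bibitem{LS} W.~Lohmiller and J.-J. Slotine, \emph{On contraction analysis for non-linear systems}, Automatica \textbf{34} (1998), 683--696.
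\bibitem{Lor} E.~N. Lorenz, \emph{Deterministic nonperiodic flow}, J. Atmos. Sci. \textbf{20} (1963), 130--141.
\bibitem{Min} M.~Minsky, \emph{Computation: Finite and infinite machines}, Prentice-Hall, 1967.
\bibitem{Moo} C.~Moore, \emph{Generalized shifts: unpredictability and undecidability in dynamical systems}, Nonlinearity \textbf{4} (1991), 199--230.
\bibitem{SLL} I.~O. Shevchenko, J.~Liu, and X.~Liu, \emph{Global asymptotic stability of homogeneous polynomial vector fields is undecidable}, arXiv:2610.12434.
\bibitem{Tao} T.~Tao, \emph{Finite time blowup for an averaged three-dimensional Navier--Stokes equation}, J. Amer. Math. Soc. \textbf{29} (2016), 601--674.
\bibitem{Tar} A.~Tarski, \emph{A decision method for elementary algebra and geometry}, University of California Press, 1951.
\bibitem{TdL} F.~Torres de Lizaur, \emph{Chaos in the incompressible Euler equation on manifolds of high dimension}, Invent. Math. \textbf{228} (2022), 687--715.
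\end{thebibliography}
\end{small}
\end{document}
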